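\documentclass[twoside,english,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{float}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\Wh}{\hat{W}}
\newcommand{\Wt}{\tilde{W}}
\newcommand{\Wd}{\dot{\hat{W}}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eb}{\bar{\epsilon}}
\newcommand{\pb}{\bar{\psi}}
\newcommand{\uq}{\underline{q}}

\begin{document}

\title{Model-Based Approximately Optimal Trajectory Tracking Without Excitation or Rank Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
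Online approximate dynamic programming methods for optimal tracking typically guarantee ultimate boundedness under an excitation or rank condition that depends on the weights being learned. This paper develops an update law that needs no such condition, for control affine systems with a known model and a continuously differentiable optimal value function. The Bellman error is evaluated on a fine set of virtual tracking errors attached to the desired trajectory. From any initial weights in a given convex set, stabilizing or not, the policy converges to the optimal policy in a tube around the desired trajectory, up to a residual that a sufficiently accurate basis makes arbitrarily small. With such a basis, sufficient gain, and a corresponding preview of the desired trajectory, tracking errors that start in the tube remain there and are ultimately small. For smooth problems and polynomial bases they converge to zero exponentially, and the total cost, learning transient included, can be made arbitrarily close to optimal. If the basis is persistently exciting along the desired trajectory, then the weights converge exponentially to a neighborhood of their ideal values, which answers a question of Kamalapurkar, Dinh, Bhasin, and Dixon.
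\end{abstract}

\section{Introduction}

Reinforcement learning methods for continuous time systems seek an optimal policy by approximating the solution of the Hamilton-Jacobi-Bellman (HJB) equation. In approximate dynamic programming (ADP), the value function is represented by a neural network (NN) that is linear in its weights, and the weights are adjusted to reduce the residual of the HJB equation, called the Bellman error (BE) \cite{Beard1997,Vamvoudakis2010}. The BE is quadratic in the weights, and the HJB equation has solutions other than the optimal value function. Hence, reducing the BE does not by itself lead to the optimal policy.

The infinite horizon tracking problem is brought into this framework in \cite{Kamalapurkar2015}, where the tracking error and the desired trajectory are combined into one state. The main theorem of \cite{Kamalapurkar2015} establishes ultimate boundedness of the tracking error and the policy error; a discounted formulation is studied in \cite{Modares2014}. However, that theorem requires persistence of excitation (PE) of a regressor along the closed-loop trajectory, a short excitation interval, and a sufficiently large state penalty. Moreover, the ultimate bound contains terms that do not vanish with the NN reconstruction error. The conclusion of \cite{Kamalapurkar2015} asks for a formulation of the BE in terms of the desired trajectory, so that PE along the desired trajectory would suffice for parameter convergence.

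Later results relax PE by using a model to extrapolate the BE to points off the trajectory \cite{Kamalapurkar2016,Kamalapurkar2016b,Kamalapurkar2017}. The closest of these is \cite{Kamalapurkar2017}, which treats tracking with an identified drift. There, the extrapolated regressors are assumed to satisfy a rank condition uniformly in time. Since the regressors depend on the evolving policy weights, the condition generally cannot be checked in advance, and the conclusion is again ultimate boundedness. Conditions of this type remain in use \cite{Satharasi2026}.

For regulation problems, asymptotic stability is obtained in \cite{Vamvoudakis2016} using a robustifying input and sufficiently rich recorded data. Stability during learning is enforced in \cite{Gohrt} using a known Lyapunov function, with PE assumed for convergence of the critic. Value iteration removes the need for an initial stabilizing policy \cite{Bian2022}, but retains an excitation condition on the data. A different approach exploits the convexity of the set of value functions with nonnegative BE, and leads to offline linear or semidefinite programs \cite{deFarias2003,Hamzi2026}. However, as noted in \cite{Hamzi2026}, the opposite inequality, which is the one that certifies stability, is not convex.

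In this paper, the form of the controller in \cite{Kamalapurkar2015} is retained and the update law is replaced. The BE is evaluated at virtual tracking errors attached to the desired trajectory, and its two signs are treated differently. A negative BE is corrected along the usual regressor. For a positive BE, a multiple of the basis is added to the update direction. The added term dominates the nonconvex part of the BE, because the squared policy error is bounded by a multiple of the value error when the value function is not overestimated. Overestimation is then accounted for by a negative term in the Lyapunov function.

The development assumes a known model, a continuously differentiable optimal value function, known bounds on that function and on its approximation, and a sufficiently fine set of virtual errors. Under these assumptions and two explicit gain conditions, Theorem \ref{thm:main} establishes convergence of the policy in a tube around the desired trajectory, up to an explicit residual, with no PE condition, rank condition, or initial stabilizing policy. For initial states in the tube, an accurate basis, and sufficient gain and preview, the ultimate tracking error is arbitrarily small. If the dynamics are $C^{1}$ and the value function is $C^{3}$, then a finite polynomial basis yields exponential tracking and a nearly optimal total cost despite the reconstruction error. PE along the desired trajectory is needed only for convergence of the weights themselves.

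Several ingredients are borrowed. Evaluation of a regressor along the desired trajectory is the idea of desired compensation adaptive control \cite{Sadegh1990}, and dead zones and projections are standard \cite{Ioannou1996}. Mixtures of the residual gradient and temporal difference directions appear in \cite{Baird1995}, and errors measured relative to the local cost appear in \cite{Lincoln2006}. Lemma \ref{lem:self} is a form of Glaeser's inequality \cite{Glaeser1963}, with an additive slack as in \cite{Devolder2014}.

\section{Formulation of the optimal tracking problem}

The system under consideration is
\[
\dot{x}=f(x)+g(x)u,
\]
with state $x\in\R^{n}$, input $u\in\R^{m}$, and locally Lipschitz $f$ and $g$. Given a desired trajectory $x_{d}$, let $e\triangleq x-x_{d}$.

\begin{assumption}
\label{A:ref}The desired trajectory satisfies $\dot{x}_{d}=h_{d}(x_{d})$, where $h_{d}$ is locally Lipschitz, and it starts in a compact positively invariant set $D$. There is a continuous function $u_{d}$ such that $f+gu_{d}=h_{d}$ on $D$.
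\end{assumption}

The last requirement states that the system can follow the desired trajectory. It is the matching condition of \cite[Assumption 2]{Kamalapurkar2017}, which is also used in \cite{Kamalapurkar2015}, where $g$ has full column rank and $u_{d}=g^{+}(h_{d}-f)$. The rank of $g$ is not restricted here.

Following \cite{Kamalapurkar2015}, let $\zeta\triangleq(e,x_{d})$ and $\mu\triangleq u-u_{d}(x_{d})$. On $\R^{n}\times D$,
\begin{equation}
\dot{\zeta}=F(\zeta)+G(\zeta)\mu,\qquad
F\triangleq\begin{bmatrix}f(x)-f(x_{d})+\left(g(x)-g(x_{d})\right)u_{d}(x_{d})\\ h_{d}(x_{d})\end{bmatrix},\qquad
G\triangleq\begin{bmatrix}g(x)\\ 0\end{bmatrix},\label{eq:dyn}
\end{equation}
where $x=e+x_{d}$. On compact sets, the first block of $F$ is bounded by a multiple of $\nrm{e}$. The objective is to minimize
\[
J\triangleq\int_{0}^{\infty}r(\zeta,\mu)\,dt,\qquad r(\zeta,\mu)\triangleq e^{\top}Qe+\nrm{\mu}_{R}^{2},
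\]
where $Q$ and $R$ are symmetric and positive definite, and $\nrm{\mu}_{R}^{2}\triangleq\mu^{\top}R\mu$. The infimum of $J$ from the initial state $\zeta$ is denoted by $V^{*}(\zeta)$, and the minimum eigenvalue of $Q$ by $\uq$. Throughout, $(\cdot)'$ denotes $\partial(\cdot)/\partial\zeta$, $\nabla$ denotes the gradient with respect to $e$ alone, $B_{a}$ is the closed ball of radius $a$ about the origin of $\R^{n}$, and $[y]_{+}\triangleq\max\{y,0\}$.

\begin{assumption}
\label{A:V}The function $V^{*}$ is the restriction to $\R^{n}\times D$ of a $C^{1}$ function, and it satisfies
\begin{equation}
V^{*\prime}(F+G\mu^{*})+r(\zeta,\mu^{*})=0,\qquad\mu^{*}\triangleq-\tfrac{1}{2}R^{-1}G^{\top}V^{*\prime\top}.\label{eq:HJB}
\end{equation}
No solution of (\ref{eq:dyn}) under $\mu^{*}$ escapes in finite time.
\end{assumption}

These are the regularity and admissibility hypotheses used in \cite{Kamalapurkar2015}. Completion of squares in (\ref{eq:HJB}) gives
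\begin{equation}
V^{*\prime}(F+G\mu)=-r(\zeta,\mu)+\nrm{\mu-\mu^{*}}_{R}^{2},\qquad\forall\mu\in\R^{m}.\label{eq:sqstar}
\end{equation}
The input $\mu=0$ preserves $e=0$, so $V^{*}(0,x_{d})=0$, and hence $\nabla V^{*}(0,x_{d})=0$. While $e$ is in a fixed ball, $|\frac{d}{dt}\nrm{e}^{2}|$ is bounded by a multiple of $r$. Since finite cost implies $\liminf_{t\to\infty}\nrm{e(t)}=0$, the function $V^{*}$ is bounded below on that ball by a positive multiple of $\nrm{e}^{2}$.

To define the operating region, fix $b>0$ and a level $c>0$ such that $V^{*}>c$ when $\nrm{e}=b$ and $x_{d}\in D$. The tube in which the policy is learned is
\[
\Omega\triangleq\left\{\zeta\in B_{b}\times D\mid V^{*}(\zeta)<c\right\}.
\]
Let $a\geq2b$ be such that solutions under $\mu^{*}$ that start in $B_{2b}\times D$ remain in $\chi\triangleq B_{a}\times D$.\footnote{Such a radius exists. Choose $\varsigma<1$ so that the maximum of $V^{*}$ on $B_{\varsigma}\times D$ is less than its minimum on $\{\nrm{e}=1\}\times D$. Since $\dot{V}^{*}\leq-\uq\nrm{e}^{2}$, the solutions in question reach $B_{\varsigma}$ within a uniform time and then stay in $B_{1}$. On a bounded time interval, the solutions of a continuous differential equation that start in a compact set are uniformly bounded if none of them escapes.} Finally, fix $\bar{g}>0$ and $\alpha\in(0,\uq]$ such that
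\begin{equation}
\nrm{gR^{-1}g^{\top}}\leq\bar{g}\ \text{ and }\ V^{*}\geq\alpha\nrm{e}^{2}\ \text{ on }\chi,\qquad c\geq\alpha b^{2}.\label{eq:alpha}
\end{equation}

\section{Approximate optimal solution}

Let $\sigma:\R^{2n}\to\R^{N}$ be a $C^{1}$ basis, and write $V^{*}=W^{\top}\sigma+\epsilon$, where $W$ is the ideal weight and $\epsilon$ is the reconstruction error. A single estimate $\Wh$ defines the value function, the policy, and the controller as
\begin{equation}
\hat{V}\triangleq\Wh^{\top}\sigma,\qquad\hat{\mu}\triangleq-\tfrac{1}{2}R^{-1}G^{\top}\sigma'^{\top}\Wh,\qquad u=\hat{\mu}(\zeta,\Wh)+u_{d}(x_{d}).\label{eq:control}
\end{equation}
The regressor and the BE are the functions of $(\zeta,\Wh)$ given by
\[
\omega\triangleq\sigma'(F+G\hat{\mu}),\qquad\delta\triangleq\Wh^{\top}\omega+r(\zeta,\hat{\mu}).
\]
Direct computation shows that $\partial\delta/\partial\Wh=\omega^{\top}$ and that
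\begin{equation}
\hat{V}'(F+G\mu)=\delta-r(\zeta,\mu)+\nrm{\mu-\hat{\mu}}_{R}^{2},\qquad\forall\mu\in\R^{m}.\label{eq:sqhat}
\end{equation}
With $\Wt\triangleq W-\Wh$, the identity (\ref{eq:sqstar}) at $\mu=\hat{\mu}$ yields
\begin{equation}
\delta=-\Wt^{\top}\omega-\epsilon'(F+G\hat{\mu})+\nrm{\hat{\mu}-\mu^{*}}_{R}^{2}.\label{eq:unm}
\end{equation}

The gradient of $V^{*}$ need not be Lipschitz, so smoothness is measured at two resolutions $\rho_{1},\rho_{2}\in[0,b)$, with constants $M_{1}\geq M_{2}>0$ such that $M_{1}\rho_{1}^{2}\leq M_{2}\rho_{2}^{2}$. For smooth problems, $\rho_{1}=\rho_{2}=0$ and $M_{1}=M_{2}$ can be used throughout. For $i=1,2$, define
\[
\langle e\rangle_{i}\triangleq\max\{\nrm{e},\rho_{i}\},\qquad k_{i}\triangleq\bar{g}M_{i},\qquad\varrho_{i}\triangleq2M_{i}\rho_{i}^{2},
\]
and let $A_{1}\triangleq\{e\mid\rho_{1}<\nrm{e}\leq a\}$ and $A_{2}\triangleq\{e\mid\rho_{2}<\nrm{e}\leq b\}\subset A_{1}$. The BE is evaluated on nonempty sets of virtual errors $E_{i}\subseteq A_{i}$.

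\begin{assumption}
\label{A:NN}A compact convex set $\cW\subset\R^{N}$ containing $W$ and constants $\eb\geq0$ and $\pb>0$ are known such that the following hold for all $\Wh\in\cW$, $x_{d}\in D$, and $i=1,2$.
\begin{enumerate}
\item[(a)] Each of $V=V^{*}(\cdot,x_{d})$ and $V=\hat{V}(\cdot,x_{d},\Wh)$ satisfies
\begin{equation}
|V(e)|\leq M_{i}\langle e\rangle_{i}^{2},\qquad\nrm{\nabla V(e)}\leq M_{i}\langle e\rangle_{i},\qquad\nrm{\nabla V(e)-\nabla V(\bar{e})}\leq M_{i}\langle e-\bar{e}\rangle_{i}\label{eq:smooth}
\end{equation}
for $e,\bar{e}\in B_{a}$. In addition, $V\geq-M_{2}\rho_{2}^{2}$ on $B_{b}$, and $V(e)\geq c$ when $\nrm{e}=b$.
\item[(b)] For $e\in A_{1}$,
\[
|\epsilon|\leq\eb\nrm{e}^{2},\qquad|\epsilon'(F+G\hat{\mu})|\leq\eb\nrm{e}^{2},\qquad\nrm{\omega}+(1+k_{1})\nrm{\sigma}\leq\pb\nrm{e}^{2}.
\]
\item[(c)] The virtual errors resolve the BE, in the sense that
\[
\sup_{e\in A_{i}}\frac{(-1)^{i}\delta}{\nrm{e}^{2}}\leq\sup_{e\in E_{i}}\frac{(-1)^{i}\delta}{\nrm{e}^{2}}+\eb.
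\]
\end{enumerate}
\end{assumption}

Assumption \ref{A:NN} concerns the design of the approximator and involves no closed-loop signal. The constraints that (a) places on $\Wh$ are convex and do not involve the dynamics, and (c) holds trivially for $E_{i}=A_{i}$. Lemma \ref{lem:design} shows that, under Assumptions \ref{A:ref} and \ref{A:V}, Assumption \ref{A:NN} can be met with finite sets $E_{i}$ by every sufficiently accurate basis.

The dead zone widths are selected as
\begin{equation}
\theta_{1}\triangleq\eb,\qquad\theta_{2}\triangleq\left(1+k_{1}+\frac{8k_{1}M_{2}}{\alpha}\right)\eb+3k_{1}M_{1}\frac{\rho_{1}^{2}}{\rho_{2}^{2}},\label{eq:theta}
\end{equation}
where the last term is zero if $\rho_{1}=0$. The one-sided BEs and their regressors are
\begin{equation}
\delta_{1}\triangleq-\frac{\delta}{\nrm{e}^{2}}-\theta_{1},\quad\psi_{1}\triangleq\frac{\omega}{\nrm{e}^{2}},\qquad\delta_{2}\triangleq\frac{\delta}{\nrm{e}^{2}}-\theta_{2},\quad\psi_{2}\triangleq\frac{k_{1}\sigma-\omega}{\nrm{e}^{2}}.\label{eq:onesided}
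\end{equation}
Let $\lambda\triangleq\uq/(2M_{1})$, and let $T\geq0$ be a preview horizon. The BE along the desired trajectory is measured by
\begin{equation}
\bar{\delta}_{i}(t,\Wh)\triangleq\sup_{e\in E_{i}}\left[\delta_{i}(e,x_{d}(t),\Wh)\right]_{+},\qquad\Delta_{i}(t,\Wh)\triangleq\sup_{s\in[0,T]}\exp(-\lambda s)\,\bar{\delta}_{i}(t+s,\Wh).\label{eq:Delta}
\end{equation}
If $\Delta_{i}>0$, a pair $(e,s)\in E_{i}\times[0,T]$ is called active when $\exp(-\lambda s)\delta_{i}(e,x_{d}(t+s),\Wh)\geq\Delta_{i}/2$. The vector $\Psi_{i}$ is any average of $\exp(-\lambda s)\psi_{i}(e,x_{d}(t+s),\Wh)$ over active pairs, and $\Psi_{i}\triangleq0$ if $\Delta_{i}=0$. The weights are updated as
\begin{equation}
\Wd=\operatorname{proj}\left\{\eta\left(\Delta_{1}\Psi_{1}+\nu\Delta_{2}\Psi_{2}\right)\right\},\qquad\Wh(0)\in\cW,\label{eq:law}
\end{equation}
where $\eta,\nu>0$ are gains and $\operatorname{proj}$ is the Euclidean projection onto the tangent cone of $\cW$ at $\Wh$. Since $W\in\cW$,
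\begin{equation}
\nrm{\operatorname{proj}\{v\}}\leq\nrm{v},\qquad\Wt^{\top}\operatorname{proj}\{v\}\geq\Wt^{\top}v.\label{eq:proj}
\end{equation}
The analysis applies to every absolutely continuous solution $\Wh:[0,\infty)\to\cW$ of (\ref{eq:law}).\footnote{Solutions exist for the following choice. Fix a finite measure with full support on $E_{i}\times[0,T]$, and average with density proportional to $[\exp(-\lambda s)\delta_{i}-\Delta_{i}/2]_{+}$. Since $\Delta_{i}$ is Lipschitz in $\Wh$ with constant $\pb$, the product $\Delta_{i}\Psi_{i}$ is bounded, measurable in $t$, and continuous in $\Wh$. For a bounded measurable signal $v$, the equation $\Wd=\operatorname{proj}\{v(t)\}$ has a unique solution, which depends continuously on $v\in L^{1}$ \cite[Ch.~III]{Brezis1973}. Schauder's theorem then gives a solution of (\ref{eq:law}) on successive unit intervals.}

The update law does not use the state of the plant. For $T=0$, it stores no data and uses the desired trajectory only through the current values of $x_{d}$, $\dot{x}_{d}$, and $u_{d}$. For $T>0$, the preview can be computed from $h_{d}$; its purpose is to permit a larger gain.

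The role of the term $k_{1}\sigma$ can be seen for $\dot{x}=x+u$, $x_{d}=0$, $Q=R=1$, and $\sigma=e^{2}$. In this case $W=1+\sqrt{2}$, $\delta=(1+2\Wh-\Wh^{2})e^{2}$, and $\omega=(2-2\Wh)e^{2}$. For $\Wh\in(0,1)$ the policy is destabilizing, and gradient descent on $\delta^{2}$ moves $\Wh$ away from $W$, although the basis is exact and the regressor has full rank. In contrast, (\ref{eq:smooth}) forces $k_{1}\geq2W$, so $\psi_{2}=k_{1}-2+2\Wh$ is positive and points toward $W$.

\section{Stability Analysis}

The obstacle to convergence is the last term in (\ref{eq:unm}). Its sign is favorable when the BE is negative, but it can reverse the direction of a gradient update when the BE is positive. Lemma \ref{lem:self} bounds this term using the value error $z\triangleq\hat{V}-V^{*}$. Lemma \ref{lem:cut} deduces that both regressors point toward $W$, up to a term that measures overestimation of $V^{*}$. Lemmas \ref{lem:back} and \ref{lem:prev} show that overestimation and underestimation obey inequalities that are stable in reverse time. These facts are combined in Theorem \ref{thm:main}. Assumptions \ref{A:ref}--\ref{A:NN} are in force in Lemmas \ref{lem:self}--\ref{lem:prev}.

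Let $V_{1}\triangleq V^{*}$, $V_{2}\triangleq\min\{V^{*},c\}$, and $\beta_{i}\triangleq2\theta_{i}/\alpha$. By (\ref{eq:alpha}) and (\ref{eq:smooth}),
\begin{equation}
\alpha\nrm{e}^{2}\leq V_{i}\leq M_{1}\nrm{e}^{2},\qquad e\in A_{i}.\label{eq:Vi}
\end{equation}
The relative overestimate and underestimate are defined as
\[
\xi_{1}\triangleq\frac{\hat{V}-V_{1}-\varrho_{1}}{V_{1}},\qquad\xi_{2}\triangleq\frac{V_{2}-\hat{V}-\varrho_{2}}{V_{2}}.
\]
Let $\mathcal{O}\supseteq B_{2b}\times D$ be the set of states from which some solution under $\mu^{*}$ remains in $\chi$ for all time, and define
\[
Z_{i}(t,\Wh)\triangleq\sup_{e}\left[\xi_{i}(e,x_{d}(t),\Wh)-\beta_{i}\right]_{+}.
\]
For $i=1$ the supremum is over $e\in A_{1}$ with $(e,x_{d}(t))\in\mathcal{O}$, and for $i=2$ it is over $e\in A_{2}$.\footnote{The set $\mathcal{O}$ is compact by the Arzel\`a-Ascoli theorem. Each $Z_{i}$ is therefore a countable supremum of upper semicontinuous functions, and hence is Borel measurable.} Since $z=-\Wt^{\top}\sigma-\epsilon$, Assumption \ref{A:NN} gives, for $\Wh\in\cW$,
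\begin{equation}
Z_{1}\leq\pb\nrm{\Wt}/\alpha,\qquad\xi_{2}\leq1\text{ on }A_{2},\qquad Z_{2}\leq1.\label{eq:Zbound}
\end{equation}
Furthermore, at $\zeta=(e,x_{d}(t))$,
\begin{equation}
z\leq\varrho_{1}+(\beta_{1}+Z_{1})V^{*}\ \text{ if }e\in B_{2b},\qquad-z\leq\varrho_{2}+(\beta_{2}+Z_{2})V^{*}\ \text{ if }\zeta\in\Omega.\label{eq:zbounds}
\end{equation}
The $i$th inequality in (\ref{eq:zbounds}) follows from the definition of $Z_{i}$ when $\nrm{e}>\rho_{i}$, and from (\ref{eq:smooth}) otherwise.

\begin{lem}
\label{lem:self}Let $\Wh\in\cW$, $e\in A_{2}$, and $\zeta=(e,x_{d}(t))$. Then, for $i=1,2$,
\begin{equation}
\nrm{\hat{\mu}-\mu^{*}}_{R}^{2}\leq k_{i}\left(-z+4M_{2}(\beta_{1}+Z_{1})\nrm{e}^{2}+\varrho_{1}+M_{i}\rho_{i}^{2}\right).\label{eq:self}
\end{equation}
\end{lem}
\begin{IEEEproof}
Regard $z$ as a function of the tracking error. Let $p\triangleq\nrm{\nabla z(e)}$, let $v$ be a unit vector with $v^{\top}\nabla z(e)=p$, and let $h\triangleq p/(2M_{i})$. Since $\nrm{e}>\rho_{2}\geq\rho_{1}$, (\ref{eq:smooth}) implies $h\leq\nrm{e}$. Thus $e+hv\in B_{2b}$ and $V^{*}(e+hv,x_{d}(t))\leq4M_{2}\nrm{e}^{2}$, so that (\ref{eq:zbounds}) gives
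\[
z(e+hv)\leq\varrho_{1}+4M_{2}(\beta_{1}+Z_{1})\nrm{e}^{2}.
\]
On the other hand, (\ref{eq:smooth}) and the inequality $\int_{0}^{h}\max\{s,\rho_{i}\}\,ds\leq(h^{2}+\rho_{i}^{2})/2$ give
\[
z(e+hv)\geq z(e)+hp-M_{i}(h^{2}+\rho_{i}^{2})=z(e)+\frac{p^{2}}{4M_{i}}-M_{i}\rho_{i}^{2}.
\]
These two inequalities, together with $\nrm{\hat{\mu}-\mu^{*}}_{R}^{2}\leq\bar{g}p^{2}/4$, yield (\ref{eq:self}).
\end{IEEEproof}

\begin{lem}
\label{lem:cut}Let $\ell\triangleq4k_{1}M_{2}$ and $\Wh\in\cW$. At $\zeta=(e,x_{d}(t))$,
\[
\Wt^{\top}\psi_{1}\geq\delta_{1}\ \text{ if }e\in A_{1},\qquad\Wt^{\top}\psi_{2}\geq\delta_{2}-\ell Z_{1}(t,\Wh)\ \text{ if }e\in A_{2}.
\]
\end{lem}
\begin{IEEEproof}
By (\ref{eq:unm}), $\Wt^{\top}\omega\geq-\delta-\eb\nrm{e}^{2}$, which is the first inequality. For the second, substitute (\ref{eq:self}) with $i=1$ into (\ref{eq:unm}), and use $-z\leq\Wt^{\top}\sigma+\eb\nrm{e}^{2}$ to obtain
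\[
\delta\leq\Wt^{\top}(k_{1}\sigma-\omega)+\left((1+k_{1})\eb+\ell\beta_{1}+\ell Z_{1}\right)\nrm{e}^{2}+3k_{1}M_{1}\rho_{1}^{2}.
\]
Since $\ell\beta_{1}=8k_{1}M_{2}\eb/\alpha$ and $\nrm{e}>\rho_{2}$, division by $\nrm{e}^{2}$ and (\ref{eq:theta}) complete the proof.
\end{IEEEproof}

\begin{lem}
\label{lem:back}Let $w:[t_{1},t_{2}]\to\cW$ be absolutely continuous. Then, for $i=1,2$,
\begin{equation}
Z_{i}(t_{1},w(t_{1}))\leq\exp(-2\lambda(t_{2}-t_{1}))Z_{i}(t_{2},w(t_{2}))+\frac{1}{\alpha}\int_{t_{1}}^{t_{2}}\exp(-2\lambda(\tau-t_{1}))\left(\bar{\delta}_{i}(\tau,w(\tau))+\pb\nrm{\dot{w}(\tau)}\right)d\tau.\label{eq:back}
\end{equation}
\end{lem}
\begin{IEEEproof}
In this proof, $\hat{V}$, $\hat{\mu}$, $\delta$, and $\xi_{i}$ are evaluated with the weight $w(\tau)$. Take any point in the set that defines $Z_{i}(t_{1},w(t_{1}))$ at which $y\triangleq\xi_{i}-\beta_{i}$ is positive; if there is none, the claim is trivial. From this point, follow an auxiliary solution of (\ref{eq:dyn}). For $i=1$, use a solution under $\mu^{*}$ that remains in $\chi$, and hence in $\mathcal{O}$. For $i=2$, use a solution under $\hat{\mu}$, which exists by Peano's theorem. In both cases the second component of the solution is $x_{d}(\tau)$.

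While $y>0$, the first component remains in $A_{i}$. Indeed, if $\rho_{i}>0$, then (\ref{eq:smooth}) gives $\xi_{i}\leq0$ at $\nrm{e}=\rho_{i}$. If $\rho_{i}=0$, then (\ref{eq:smooth}) shows that $\nrm{\dot{e}}$ is bounded by a multiple of $\nrm{e}$, so the origin is not reached in finite time. For $i=2$, the constraint $\hat{V}\geq c$ also gives $\xi_{2}\leq0$ at $\nrm{e}=b$. The solution can therefore be followed up to the time $t_{3}$ at which $y$ first vanishes, with $t_{3}\triangleq t_{2}$ if $y$ remains positive.

For $i=1$, (\ref{eq:sqstar}) and (\ref{eq:sqhat}) give $\dot{V}_{1}=-r$ and $\frac{d}{dt}\hat{V}\geq\delta-r+\dot{w}^{\top}\sigma$. Hence,
\[
V_{1}\dot{\xi}_{1}=\tfrac{d}{dt}\hat{V}-(1+\xi_{1})\dot{V}_{1}\geq\xi_{1}r+\delta+\dot{w}^{\top}\sigma.
\]
For $i=2$, the same identities give $\dot{V}_{2}\geq-r$ and $\frac{d}{dt}\hat{V}=\delta-r+\dot{w}^{\top}\sigma$ almost everywhere. Since $\xi_{2}\leq1$,
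\[
V_{2}\dot{\xi}_{2}=(1-\xi_{2})\dot{V}_{2}-\tfrac{d}{dt}\hat{V}\geq\xi_{2}r-\delta-\dot{w}^{\top}\sigma.
\]
By Assumption \ref{A:NN}(c),
\begin{equation}
(-1)^{i}\delta\leq(\bar{\delta}_{i}+\theta_{i}+\eb)\nrm{e}^{2},\qquad e\in A_{i}.\label{eq:sample}
\end{equation}
Using $r\geq\uq\nrm{e}^{2}$, $\uq\beta_{i}\geq2\theta_{i}\geq\theta_{i}+\eb$, and (\ref{eq:Vi}), it follows in both cases that
\[
\dot{y}\geq\frac{\nrm{e}^{2}}{V_{i}}\left(\uq y-\bar{\delta}_{i}-\pb\nrm{\dot{w}}\right)\geq2\lambda y-\frac{\bar{\delta}_{i}+\pb\nrm{\dot{w}}}{\alpha}
\]
almost everywhere on $[t_{1},t_{3}]$. Multiply by $\exp(-2\lambda(\tau-t_{1}))$ and integrate. Either $y(t_{3})=0$, or $t_{3}=t_{2}$ and $y(t_{2})\leq Z_{i}(t_{2},w(t_{2}))$. In each case $y(t_{1})$ is bounded by the right-hand side of (\ref{eq:back}). Taking the supremum over the starting point proves the lemma.
\end{IEEEproof}

\begin{lem}
\label{lem:prev}Along a solution of (\ref{eq:law}), write $\Delta_{i}(t)$ for $\Delta_{i}(t,\Wh(t))$, and define
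\[
S_{i}(t)\triangleq\exp(-\lambda T)Z_{i}(t+T,\Wh(t)),\qquad\varphi_{i}\triangleq\frac{\Delta_{i}+\pb\exp(-\lambda T)\nrm{\Wd}}{\alpha}.
\]
Then, for $t\geq0$, $s\in[0,T]$, and $0\leq t_{1}\leq t_{2}$,
\begin{gather}
\exp(-\lambda s)Z_{i}(t+s,\Wh(t))\leq S_{i}(t)+\frac{\Delta_{i}(t)}{\alpha\lambda},\label{eq:window}\\
S_{i}(t)\leq\int_{t}^{\infty}\exp(-2\lambda(\tau-t))\varphi_{i}(\tau)\,d\tau,\label{eq:filter}\\
2\lambda\int_{t_{1}}^{t_{2}}S_{i}^{2}\,d\tau\leq S_{i}^{2}(t_{2})-S_{i}^{2}(t_{1})+\frac{1}{2\lambda}\int_{t_{1}}^{t_{2}}\varphi_{i}^{2}\,d\tau.\label{eq:diss}
\end{gather}
\end{lem}
\begin{IEEEproof}
Apply Lemma \ref{lem:back} on $[t+s,t+T]$ with the constant weight $\Wh(t)$. Since $\bar{\delta}_{i}(t+\tau,\Wh(t))\leq\exp(\lambda\tau)\Delta_{i}(t)$ for $\tau\in[0,T]$,
\[
\exp(-\lambda s)Z_{i}(t+s,\Wh(t))\leq\exp(-\lambda(T-s))S_{i}(t)+\frac{\Delta_{i}(t)}{\alpha}\int_{s}^{T}\exp(-\lambda(\tau-s))\,d\tau,
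\]
which implies (\ref{eq:window}). Next, for $t\leq t_{2}$, apply Lemma \ref{lem:back} on $[t+T,t_{2}+T]$ with $w(\tau)=\Wh(\tau-T)$ and multiply by $\exp(-\lambda T)$ to obtain
\[
S_{i}(t)\leq Y(t)\triangleq\exp(-2\lambda(t_{2}-t))S_{i}(t_{2})+\int_{t}^{t_{2}}\exp(-2\lambda(\tau-t))\varphi_{i}(\tau)\,d\tau.
\]
By (\ref{eq:Zbound}) and compactness of $\cW$, $S_{i}$ is bounded, so letting $t_{2}\to\infty$ gives (\ref{eq:filter}). For fixed $t_{2}$, $\dot{Y}=2\lambda Y-\varphi_{i}$, and hence $\frac{d}{dt}Y^{2}\geq2\lambda Y^{2}-\varphi_{i}^{2}/(2\lambda)$. Integrating over $[t_{1},t_{2}]$ and using $0\leq S_{i}\leq Y$ and $Y(t_{2})=S_{i}(t_{2})$ gives (\ref{eq:diss}).
\end{IEEEproof}

\subsection{Gain conditions and gain selection}

With $\kappa\triangleq\ell^{2}/(\alpha\lambda)^{2}$, the gain conditions for learning are
\begin{equation}
\nu\leq\frac{1}{1+(24+4\lambda)\kappa},\qquad\eta\leq\frac{\exp(\lambda T)}{\pb^{2}}.\label{eq:gains}
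\end{equation}
They can be satisfied for every $Q$, $R$, and $T\geq0$. The residual errors are described by
\begin{equation}
\beta\triangleq\beta_{2},\qquad L\triangleq5\bar{g}M_{2}^{2},\qquad\bar{\rho}\triangleq\max\left\{\rho_{2},\,4\sqrt{L\rho_{2}^{2}/\uq}\right\},\qquad\bar{v}\triangleq\max_{B_{\bar{\rho}}\times D}V^{*},\label{eq:resid}
\end{equation}
and the learning transient is described by
\begin{equation}
\mathcal{E}\triangleq\frac{50\nrm{\Wt(0)}^{2}}{\alpha^{2}\lambda^{2}\nu\eta},\qquad\Gamma\triangleq\exp\left(\frac{8L^{2}\mathcal{E}}{\uq\alpha}\right).\label{eq:trans}
\end{equation}
The statements about the plant state require, in addition, that
\begin{equation}
L\beta\leq\uq/8,\qquad\zeta(0)\in\Omega,\qquad\Gamma\max\left\{V^{*}(\zeta(0)),\bar{v}\right\}<c.\label{eq:track}
\end{equation}
The next lemma shows that Assumption \ref{A:NN} can be met with arbitrarily small residuals.

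\begin{lem}
\label{lem:design}Let Assumptions \ref{A:ref} and \ref{A:V} hold, and fix $a$, $b$, $c$, $\alpha$, and $\bar{g}$.
\begin{enumerate}
\item For every $\gamma>0$ there exist positive $M_{i}$, $\rho_{i}$, $\eb$, and $\epsilon_{0}$ such that $\max\{\beta,L\beta,\rho_{2},M_{2}\rho_{2}\}\leq\gamma$, and such that Assumption \ref{A:NN} can be satisfied, with finite sets $E_{i}$, by every $C^{1}$ basis for which $|\epsilon|+\nrm{\epsilon'}\leq\epsilon_{0}$ on $\chi$.
\item Suppose that $f$ and $g$ are $C^{1}$ and that $V^{*}$ is the restriction of a $C^{3}$ function. Then there exists $M$ such that, for every $\eb>0$, Assumption \ref{A:NN} can be satisfied with $\rho_{1}=\rho_{2}=0$, $M_{1}=M_{2}=M$, finite sets $E_{i}$, and a finite basis of monomials in $\zeta$ that have degree at least two in $e$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
In both parts, $\cW$ is the set of weights that satisfy Assumption \ref{A:NN}(a) and lie in a closed ball containing $W$. This set is compact and convex.

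For the first part, let $\varpi(s)$ be the sum of $s$ and the supremum of $\nrm{\nabla V^{*}(e,x_{d})-\nabla V^{*}(\bar{e},x_{d})}$ over $x_{d}\in D$ and $e,\bar{e}\in B_{a}$ with $\nrm{e-\bar{e}}\leq s$. The function $\varpi$ is increasing and subadditive, and $\varpi(s)\to0$ as $s\to0$. Hence, $\varpi(s)\leq2\varpi(\rho)\max\{s,\rho\}/\rho$ for every $\rho>0$. Set
\[
M_{2}=\frac{3\varpi(\rho_{2})}{\rho_{2}},\qquad M_{1}=\max\left\{M_{2},\frac{3\varpi(\rho_{1})}{\rho_{1}}\right\}.
\]
Since $V^{*}$ and $\nabla V^{*}$ vanish at $e=0$, $V^{*}$ satisfies (\ref{eq:smooth}) with $2M_{i}/3$ in place of $M_{i}$.

First choose $\rho_{2}<b$ so that $\rho_{2}\leq\gamma$ and $M_{2}\rho_{2}\leq\gamma$, which fixes $L$. As $\rho_{1}\to0$, $M_{1}\rho_{1}\to0$, and the last term in (\ref{eq:theta}) equals $3\bar{g}(M_{1}\rho_{1})^{2}/\rho_{2}^{2}$. Thus $\rho_{1}$, and then $\eb$, can be chosen so that $M_{1}\rho_{1}^{2}\leq M_{2}\rho_{2}^{2}$ and $\max\{\beta,L\beta\}\leq\gamma$.

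If $\epsilon_{0}$ is smaller than $M_{i}\rho_{i}^{2}/3$, $M_{i}\rho_{i}/6$, and the minimum of $V^{*}-c$ over $\{\nrm{e}=b\}\times D$, then $W^{\top}\sigma$ satisfies (a), so $W\in\cW$. By (\ref{eq:smooth}), $F+G\hat{\mu}$ has a bound on $\chi\times\cW$ that is independent of the basis. Since $\nrm{e}>\rho_{1}>0$ on $A_{1}$, (b) holds for sufficiently small $\epsilon_{0}$ and some finite $\pb$. Finally, $\delta/\nrm{e}^{2}$ is uniformly continuous on $A_{1}\times D\times\cW$, so sufficiently fine finite sets satisfy (c).

For the second part, let $M\triangleq1+\max_{\chi}\nrm{\nabla^{2}V^{*}}$. For a $C^{3}$ function $V$, define $P_{V}(\zeta)\triangleq\int_{0}^{1}(1-s)\nabla^{2}V(se,x_{d})\,ds$. By Taylor's formula, $V^{*}=e^{\top}P_{V^{*}}e$ on $\R^{n}\times D$. Choose polynomials $p_{j}$ that converge to $V^{*}$ in $C^{3}$ on a ball containing $\chi$, and take $W^{\top}\sigma=e^{\top}P_{p_{j}}e$. This is $p_{j}$ with the terms of degree zero and one in $e$ removed.

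Then $P_{p_{j}}\to P_{V^{*}}$ in $C^{1}$, and $\nabla^{2}(W^{\top}\sigma)=\nabla^{2}p_{j}\to\nabla^{2}V^{*}$ uniformly. Together with (\ref{eq:alpha}), this gives $W\in\cW$ for large $j$. On $\R^{n}\times D$, $\epsilon=e^{\top}(P_{V^{*}}-P_{p_{j}})e$, and this identity can be differentiated along $F+G\hat{\mu}$ because $D$ is positively invariant. The first block of $F+G\hat{\mu}$ is bounded by a multiple of $\nrm{e}$ that is independent of $j$, and the second block is bounded. Hence, the first two bounds in (b) hold for large $j$. The third holds because each monomial has degree at least two in $e$. Since $f$ and $g$ are $C^{1}$, $\delta=e^{\top}\Xi(\zeta,\Wh)e$ for a continuous matrix $\Xi$. Thus $\delta/\nrm{e}^{2}$ is uniformly continuous in $(\nrm{e},e/\nrm{e},x_{d},\Wh)$, and finite sets that are fine in radius and direction satisfy (c).
\end{IEEEproof}

In the first part of Lemma \ref{lem:design}, $\varrho_{2}$, $L\rho_{2}^{2}$, and $\bar{v}$ tend to zero with $\gamma$. In the second part they are zero, and $\beta$ is a fixed multiple of $\eb$. The constants in (\ref{eq:resid}) do not depend on $\eta$ or $T$, and $\Gamma\to1$ as $\eta\to\infty$. Hence, (\ref{eq:gains}) and (\ref{eq:track}) are met by the single pass in Algorithm \ref{alg:gain}. Its first step is possible for every compact set of initial states if $V^{*}$ is radially unbounded in $e$, uniformly on $D$; otherwise, that step restricts the initial states. As in \cite{Kamalapurkar2015}, the selection uses prior bounds on $V^{*}$, $W$, and $\epsilon$.

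\begin{algorithm}
\caption{\label{alg:gain}Gain Selection}
\begin{enumerate}
\item Given a compact set $\chi_{0}\subset\R^{n}\times D$ of initial states, select $b$ and $c$ such that $\chi_{0}\subset\Omega$. Then select $a$, $\alpha$, and $\bar{g}$.
\item Using Lemma \ref{lem:design}, select $\sigma$, $\cW$, $E_{1}$, and $E_{2}$ such that $L\beta\leq\uq/8$, $\bar{v}<c$, and the residuals are as small as desired.
\item Select $\nu$ according to (\ref{eq:gains}).
\item Select $\eta$ such that $\Gamma\max\{\max_{\chi_{0}}V^{*},\bar{v}\}<c$, where $\nrm{\Wt(0)}$ in (\ref{eq:trans}) is replaced by the diameter of $\cW$. Set $T=[\ln(\eta\pb^{2})]_{+}/\lambda$.
\end{enumerate}
\end{algorithm}

\begin{thm}
\label{thm:main}Let Assumptions \ref{A:ref}--\ref{A:NN} and the gain conditions (\ref{eq:gains}) hold, and let $\Wh$ be a solution of (\ref{eq:law}) from any $\Wh(0)\in\cW$.
\begin{enumerate}
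\item The weight error satisfies $\nrm{\Wt(t)}\leq\sqrt{2}\nrm{\Wt(0)}$. There is a function $Z\geq0$, with $Z(t)\to0$ and $\int_{0}^{\infty}Z^{2}dt\leq\mathcal{E}$, such that for all $t\geq0$ and all $e$ with $\zeta=(e,x_{d}(t))\in\Omega$,
\begin{align}
|\hat{V}(\zeta,\Wh(t))-V^{*}(\zeta)| & \leq(\beta+Z(t))V^{*}(\zeta)+\varrho_{2},\label{eq:value}\\
\nrm{\hat{\mu}(\zeta,\Wh(t))-\mu^{*}(\zeta)}_{R}^{2} & \leq L\left((\beta+Z(t))\nrm{e}^{2}+\rho_{2}^{2}\right).\label{eq:policy}
\end{align}
\item If (\ref{eq:track}) holds, then every solution of the plant under the controller (\ref{eq:control}) remains in $\Omega$ and satisfies
\begin{equation}
\alpha\nrm{e(t)}^{2}\leq V^{*}(\zeta(t))\leq\Gamma\max\left\{\exp(-\lambda t)V^{*}(\zeta(0)),\bar{v}\right\},\qquad\limsup_{t\to\infty}V^{*}(\zeta(t))\leq\bar{v}.\label{eq:state}
\end{equation}
\item If (\ref{eq:track}) holds and $\rho_{2}=0$, then $\bar{v}=0$, so the tracking error converges to zero exponentially. Moreover, the total cost satisfies
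\begin{equation}
J\leq\left(1-\frac{L\beta}{\uq}\right)^{-1}\left(1+\frac{L\Gamma}{\alpha}\sqrt{\frac{\mathcal{E}}{2\lambda}}\right)V^{*}(\zeta(0)).\label{eq:cost}
\end{equation}
\item Suppose that there exist $e_{1},\ldots,e_{N_{p}}\in A_{1}$ and $T_{0},\underline{\psi}>0$ such that, for all $t\geq0$, $(e_{j},x_{d}(t))\in\Omega$ and
\begin{equation}
\sum_{j=1}^{N_{p}}\int_{t}^{t+T_{0}}\sigma(e_{j},x_{d}(\tau))\,\sigma(e_{j},x_{d}(\tau))^{\top}d\tau\geq\underline{\psi}I.\label{eq:PE}
\end{equation}
Then there exists $H>0$, independent of $\Wh(0)$, such that
\begin{equation}
\nrm{\Wt(t)}^{2}\leq2^{2-t/H}\nrm{\Wt(0)}^{2}+\frac{24N_{p}T_{0}}{\underline{\psi}}\,\iota^{2},\qquad\iota\triangleq2\beta c+\varrho_{2}.\label{eq:weights}
\end{equation}
\end{enumerate}
\end{thm}
\begin{IEEEproof}
\emph{Part 1.} The analysis is based on the function
\[
V_{L}\triangleq\frac{1}{\eta}\nrm{\Wt}^{2}-\frac{2\nu\ell^{2}}{\lambda}S_{1}^{2}.
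\]
By (\ref{eq:Zbound}) and (\ref{eq:gains}), $S_{1}^{2}\leq\nrm{\Wt}^{2}/(\alpha^{2}\eta)$. The subtracted term is therefore at most $2\nu\kappa\lambda\nrm{\Wt}^{2}/\eta$. Since $4\nu\kappa\lambda\leq1$,
\begin{equation}
\frac{1}{2\eta}\nrm{\Wt}^{2}\leq V_{L}\leq\frac{1}{\eta}\nrm{\Wt}^{2}.\label{eq:VL}
\end{equation}

Applying Lemma \ref{lem:cut} at each active pair, averaging, and using (\ref{eq:window}) gives
\[
\Wt^{\top}\Psi_{1}\geq\frac{\Delta_{1}}{2},\qquad\Wt^{\top}\Psi_{2}\geq\frac{\Delta_{2}}{2}-\ell\left(S_{1}+\frac{\Delta_{1}}{\alpha\lambda}\right).
\]
Hence, by (\ref{eq:law}), (\ref{eq:proj}), and Young's inequality,
\begin{align}
\frac{1}{\eta}\frac{d}{dt}\nrm{\Wt}^{2} & \leq-\Delta_{1}^{2}-\nu\Delta_{2}^{2}+2\nu\ell\Delta_{2}\left(S_{1}+\frac{\Delta_{1}}{\alpha\lambda}\right)\nonumber\\
 & \leq-(1-4\nu\kappa)\Delta_{1}^{2}-\frac{\nu}{2}\Delta_{2}^{2}+4\nu\ell^{2}S_{1}^{2}.\label{eq:Wdot}
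\end{align}
Since $\nrm{\Psi_{i}}\leq\pb$, (\ref{eq:proj}) and (\ref{eq:gains}) imply
\begin{equation}
\nrm{\Wd}\leq\eta\pb(\Delta_{1}+\nu\Delta_{2}),\qquad\alpha\varphi_{i}\leq\Delta_{i}+\Delta_{1}+\nu\Delta_{2}.\label{eq:speed}
\end{equation}
Multiplying (\ref{eq:diss}) by $2\nu\ell^{2}/\lambda$ and using (\ref{eq:speed}) yields
\[
4\nu\ell^{2}\int_{t_{1}}^{t_{2}}S_{1}^{2}\,d\tau\leq\frac{2\nu\ell^{2}}{\lambda}\left(S_{1}^{2}(t_{2})-S_{1}^{2}(t_{1})\right)+\nu\kappa\int_{t_{1}}^{t_{2}}\left(8\Delta_{1}^{2}+2\nu^{2}\Delta_{2}^{2}\right)d\tau.
\]
Substitute this bound into the integral of (\ref{eq:Wdot}). Since $\nu\leq1$ and $\nu\kappa\leq1/24$,
\[
V_{L}(t_{2})-V_{L}(t_{1})\leq-\int_{t_{1}}^{t_{2}}\left((1-12\nu\kappa)\Delta_{1}^{2}+\nu\left(\tfrac{1}{2}-2\nu^{2}\kappa\right)\Delta_{2}^{2}\right)d\tau\leq-\frac{\nu}{4}\int_{t_{1}}^{t_{2}}\left(\Delta_{1}^{2}+\Delta_{2}^{2}\right)d\tau.
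\]
Together with (\ref{eq:VL}), this shows that, for all $t_{2}\geq t_{1}\geq0$,
\begin{equation}
\nrm{\Wt(t_{2})}^{2}\leq2\nrm{\Wt(t_{1})}^{2},\qquad\int_{t_{1}}^{\infty}\left(\Delta_{1}^{2}+\Delta_{2}^{2}\right)d\tau\leq\frac{4\nrm{\Wt(t_{1})}^{2}}{\nu\eta}.\label{eq:energy}
\end{equation}

Define $Z(t)\triangleq Z_{1}(t,\Wh(t))+Z_{2}(t,\Wh(t))$ and $\Delta\triangleq\Delta_{1}+\Delta_{2}$. By (\ref{eq:window}) with $s=0$, (\ref{eq:filter}), and (\ref{eq:speed}),
\[
Z(t)\leq\frac{\Delta(t)}{\alpha\lambda}+\frac{3}{\alpha}\int_{t}^{\infty}\exp(-2\lambda(\tau-t))\Delta(\tau)\,d\tau.
\]
The exponential kernel has integral $1/(2\lambda)$, so Young's convolution inequality and (\ref{eq:energy}) give
\begin{equation}
\int_{t_{1}}^{\infty}Z^{2}d\tau\leq\frac{25}{4\alpha^{2}\lambda^{2}}\int_{t_{1}}^{\infty}\Delta^{2}d\tau\leq\frac{50\nrm{\Wt(t_{1})}^{2}}{\alpha^{2}\lambda^{2}\nu\eta}.\label{eq:ZL2}
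\end{equation}
Furthermore, Lemma \ref{lem:back} with $w=\Wh$ and $t_{2}\to\infty$ gives
\[
Z(t)\leq\frac{1}{\alpha}\int_{t}^{\infty}\exp(-2\lambda(\tau-t))\left(\Delta+2\pb\nrm{\Wd}\right)d\tau.
\]
Both $\Delta$ and $\Wd$ are square integrable, so $Z(t)\to0$ by the Cauchy-Schwarz inequality.

Since $\beta_{1}\leq\beta$ and $\varrho_{1}\leq\varrho_{2}$, (\ref{eq:value}) follows from (\ref{eq:zbounds}). If $\zeta\in\Omega$ and $\nrm{e}>\rho_{2}$, then $-z\leq\varrho_{2}+M_{2}(\beta+Z)\nrm{e}^{2}$, and Lemma \ref{lem:self} with $i=2$ gives (\ref{eq:policy}). If $\nrm{e}\leq\rho_{2}$, then (\ref{eq:smooth}) gives $\nrm{\hat{\mu}-\mu^{*}}_{R}^{2}\leq\bar{g}M_{2}^{2}\rho_{2}^{2}$, and (\ref{eq:policy}) holds again.

\emph{Part 2.} While the plant state is in $\Omega$, (\ref{eq:sqstar}) and (\ref{eq:policy}) imply
\begin{equation}
\dot{V}^{*}\leq-\uq\nrm{e}^{2}+2L(\beta+Z)\nrm{e}^{2}+2L\rho_{2}^{2},\label{eq:Vstardot}
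\end{equation}
where the factor of two is included for use in Corollary \ref{cor:model}. If $V^{*}>\bar{v}$, then $\nrm{e}>\bar{\rho}$, so $2L\rho_{2}^{2}\leq\uq\nrm{e}^{2}/8$ and (\ref{eq:Vi}) applies. Also, $2L\beta\leq\uq/4$ and $2LZ\leq\uq/8+8L^{2}Z^{2}/\uq$. Therefore,
\begin{equation}
\dot{V}^{*}\leq-\frac{\uq}{2}\nrm{e}^{2}+\frac{8L^{2}Z^{2}}{\uq}\nrm{e}^{2}\leq\left(-\lambda+\frac{8L^{2}Z^{2}}{\uq\alpha}\right)V^{*}\qquad\text{whenever }V^{*}>\bar{v}.\label{eq:gron}
\end{equation}
Given a time $t$ at which $V^{*}>\bar{v}$, integrate (\ref{eq:gron}) from the last earlier time at which $V^{*}\leq\bar{v}$, or from zero if there is no such time. Since $\int_{0}^{\infty}Z^{2}dt\leq\mathcal{E}$, the first bound in (\ref{eq:state}) holds for as long as the state is in $\Omega$. Because $V^{*}>c$ at $\nrm{e}=b$, the state can leave $\Omega$ only by reaching $V^{*}=c$, which that bound and (\ref{eq:track}) exclude. Finally, since $Z(t)\to0$, the coefficient of $V^{*}$ in (\ref{eq:gron}) is eventually less than $-\lambda/2$, which gives the ultimate bound.

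\emph{Part 3.} If $\rho_{2}=0$, then $\bar{\rho}=0$ and $\bar{v}=0$, so $\nrm{e(t)}^{2}\leq\Gamma\exp(-\lambda t)V^{*}(\zeta(0))/\alpha$. Integrating (\ref{eq:sqstar}) and using (\ref{eq:policy}) gives
\[
\int_{0}^{t}r\,d\tau\leq V^{*}(\zeta(0))+\frac{L\beta}{\uq}\int_{0}^{t}r\,d\tau+\frac{L\Gamma V^{*}(\zeta(0))}{\alpha}\int_{0}^{t}Z(\tau)\exp(-\lambda\tau)\,d\tau.
\]
The last integral is at most $\sqrt{\mathcal{E}/(2\lambda)}$. Rearranging and letting $t\to\infty$ yields (\ref{eq:cost}).

\emph{Part 4.} At $(e_{j},x_{d}(\tau))$, $|\epsilon|\leq\eb V^{*}/\alpha\leq\beta c$. Hence, (\ref{eq:value}) gives $|\Wt(\tau)^{\top}\sigma(e_{j},x_{d}(\tau))|\leq\iota+cZ(\tau)$. For $\tau\in[t,t+T_{0}]$, it follows that
\[
|\Wt(t)^{\top}\sigma(e_{j},x_{d}(\tau))|\leq\iota+cZ(\tau)+\pb b^{2}\int_{t}^{t+T_{0}}\nrm{\Wd}\,ds.
\]
Squaring, integrating in $\tau$, summing over $j$, and using (\ref{eq:PE}) yields
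\[
\underline{\psi}\nrm{\Wt(t)}^{2}\leq3N_{p}T_{0}\iota^{2}+3N_{p}\int_{t}^{t+T_{0}}\left(c^{2}Z^{2}+\pb^{2}b^{4}T_{0}^{2}\nrm{\Wd}^{2}\right)d\tau.
\]
Integrate this inequality over $t\in[t_{1},t_{1}+H]$. By (\ref{eq:speed})--(\ref{eq:ZL2}), there is a constant $K>0$, independent of $t_{1}$, $H$, and $\Wh(0)$, such that
\[
\underline{\psi}\int_{t_{1}}^{t_{1}+H}\nrm{\Wt}^{2}dt\leq3N_{p}T_{0}\iota^{2}H+K\nrm{\Wt(t_{1})}^{2}.
\]
By (\ref{eq:energy}), the integral on the left is at least $H\nrm{\Wt(t_{1}+H)}^{2}/2$. With $H\triangleq4K/\underline{\psi}$,
\[
\nrm{\Wt(t_{1}+H)}^{2}\leq\frac{1}{2}\nrm{\Wt(t_{1})}^{2}+\frac{6N_{p}T_{0}\iota^{2}}{\underline{\psi}}.
\]
Iterating over multiples of $H$ and using the first inequality in (\ref{eq:energy}) between them gives (\ref{eq:weights}).
\end{IEEEproof}

For the smooth problems in the second part of Lemma \ref{lem:design}, the ultimate relative errors in the value function and the policy are $O(\eb)$ and $O(\sqrt{\eb})$, respectively. For a fixed basis, the factor in (\ref{eq:cost}) approaches $1+O(\eb)$ at the rate $\eta^{-1/2}$, using a preview that grows only logarithmically in $\eta$. If Assumption \ref{A:NN} holds with $\rho_{2}=0$ and $\eb=0$, which corresponds to an exact basis and, for example, $E_{i}=A_{i}$, then all the residuals vanish. The policy error then converges to zero uniformly over the tube around $x_{d}(t)$ without excitation, and $\Wh\to W$ exponentially under (\ref{eq:PE}). Condition (\ref{eq:PE}) involves only the basis and the desired trajectory, as requested in \cite{Kamalapurkar2015}.

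The theorem also tolerates a fixed error in the drift model, such as the error left by identification from recorded data.

\begin{cor}
\label{cor:model}Let Assumptions \ref{A:ref}--\ref{A:NN} hold. Suppose that the update law uses a continuous model $\hat{F}$ in place of $F$, and that the controller uses a continuous $\hat{u}_{d}$ in place of $u_{d}$, where
\[
|\Wh^{\top}\sigma'(\hat{F}-F)|\leq\epsilon_{F}\nrm{e}^{2}\ \text{ on }A_{1}\times D\times\cW,\qquad\nrm{\hat{u}_{d}-u_{d}}_{R}\leq\bar{u}\ \text{ on }D.
\]
Suppose also that the bound on $\omega$ in Assumption \ref{A:NN}(b) holds for the regressor computed from $\hat{F}$. Replace $\eb$ by $\eb+\epsilon_{F}$ in (\ref{eq:theta}), and replace $L\rho_{2}^{2}$ by $L\rho_{2}^{2}+\bar{u}^{2}$ in (\ref{eq:resid}). Then, under (\ref{eq:gains}), Parts 1, 2, and 4 of Theorem \ref{thm:main} hold, and Part 3 holds if $\bar{u}=0$.
\end{cor}
\begin{IEEEproof}
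Let $\hat{\delta}$ and $\hat{\omega}$ denote the BE and the regressor computed from $\hat{F}$, which now define (\ref{eq:onesided}) and (\ref{eq:Delta}). Then
\[
\hat{\delta}+\Wt^{\top}\hat{\omega}=\delta+\Wt^{\top}\omega+W^{\top}\sigma'(\hat{F}-F).
\]
Since $W\in\cW$, (\ref{eq:unm}) holds for $\hat{\delta}$ and $\hat{\omega}$ with an additional error of at most $\epsilon_{F}\nrm{e}^{2}$, so Lemma \ref{lem:cut} holds with the new constants. Since $|\hat{\delta}-\delta|\leq\epsilon_{F}\nrm{e}^{2}$, the true BE satisfies (\ref{eq:sample}) with $\eb+\epsilon_{F}$ in place of $\eb$, so Lemma \ref{lem:back} holds as well. The applied input satisfies $\nrm{\mu-\mu^{*}}_{R}^{2}\leq2\nrm{\hat{\mu}-\mu^{*}}_{R}^{2}+2\bar{u}^{2}$, which adds $2\bar{u}^{2}$ to (\ref{eq:Vstardot}). The remaining steps are unchanged.
\end{IEEEproof}

\section{Conclusion}

A model-based update law is developed for the undiscounted optimal tracking problem with a continuously differentiable value function. The law is driven by the BE along the desired trajectory and uses different regressors for the two signs of the BE. With a sufficiently accurate basis and sufficiently fine virtual errors, it learns a nearly optimal policy in a tube around the desired trajectory from any initial weights in a given convex set, and it requires no excitation or rank condition. For smooth problems, initial states in the tube, and sufficient gain and preview, a polynomial basis gives exponential tracking with a nearly optimal total cost. PE along the desired trajectory adds exponential convergence of the weights, up to the residual.

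These guarantees require more computation than the law in \cite{Kamalapurkar2015}, which evaluates the BE at a single point. The number of virtual errors generally grows exponentially with $n$, and the set used for projection can be defined by infinitely many convex constraints. Reducing this cost, and identifying the model online without excitation, are not addressed here.

\end{document}
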